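# Querying User Preferences to the End: The Cost of Complete Elicitation under a Uniform Prior

Claude

*Autonomous unpublished manuscript*

***Abstract*—An agent that knows the best and worst value of each of $n$ issues can learn about its user's additive utility by asking which of two sets of issues weighs more. Magra, Baarslag and Spreij proposed to always ask a query of maximal information potential, and they constructed such sequences of length $n-1$. We ask when this process ends, that is, when no informative query is left. We assume truthful answers and weights drawn uniformly from the simplex. With probability tending to one, the process ends after $n^2\log_2 3+\Theta(n^{3/2})$ queries. No mechanism with the same query space can improve the first term or the order of the second. The second term comes from the final posterior set, which typically has $\Theta(n^{3/2})$ facets. In the same model, asking informative queries uniformly at random takes $\Omega(n^{5/2})$ queries. We count queries only, not computation time.**

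## I. Introduction

An agent that negotiates for a person has to learn what that person values, and each question it asks is a burden. Magra, Baarslag and Spreij [1] measure the worth of a question by its information potential and let the agent choose greedily. For an additive utility on $n$ issues whose best and worst outcomes are known, they give $n-1$ successive comparisons that each halve a uniform prior. They also test this guarantee against random querying.

Their query space is finite, so the agent eventually runs out of informative queries. At that point it knows the order of all $2^n$ subset sums of the weights. Earlier work on learning such orders concerns either the worst case or the average case.

In the worst case the task is expensive. The possible orders are the representable comparative probability orders [2], [3], and some have exponentially many facets [4], each of which needs its own query. Fredman's method [5] uses $2^{n+1}+O(n^2)$ comparisons. Kane, Lovett and Moran [6] need only $O(n^2\log n)$ queries, but these compare two utility *differences*, which our user cannot be asked to do. With plain comparisons, Cohen-Addad et al. [7] find the best set of a given family with $O(n^2\log^2 n)$ queries. They sort the family with $O(nB\log nB)$ queries if the weights are integers bounded by $B$.

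On average, the general guarantee for greedy querying loses a multiplicative factor [8]. Jamieson and Nowak [9] analyze random querying for rankings of points in general position, with all rankings equally likely. Under the prior of [1], orders are instead weighted by their volume.

To our knowledge, it has not been asked how long the procedure of [1] runs for a user drawn from its own prior. We answer this question up to the constant in the second-order term. Section II states the results. Section III studies the comparisons on which the user is nearly indifferent and derives the lower bound. Section IV proves the matching upper bound, and Section V treats random querying.

Two earlier results suggest the answer. Boundedly many near-ties among random signed sums behave like Poisson points [10], and the Poisson zero cell in dimension $n$ has about $\sqrt{2\pi/3}\,n^{3/2}$ facets in expectation [11]. Neither applies directly, since we must control far more than $n$ hyperplanes that all depend on $n$ random numbers.

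## II. The Complete Elicitation Framework

We use the setting of [1, Section III-B]. The issue weights $\theta^*$ follow the uniform prior $\Pi$ on the simplex $\Delta^{n-1}$. A query in $\mathcal Q_{n,1}$ compares the total weights of two disjoint sets of issues. We identify it with a vector
$$x\in\mathcal X:=\{-1,0,1\}^n,$$
and its answer with the sign of $x\cdot\theta^*$.

Let $p_x$ be the posterior probability that $x\cdot\theta^*>0$, and put $\beta_x:=\min(p_x,1-p_x)$. The information potential of $x$ is $-\log_2(1-\beta_x)$. We call $x$ *informative* if $\beta_x>0$.

### A. The Stopping Problem

**Definition 1** (Complete mechanism)**.** An adaptive querying mechanism is *complete* if it stops only when no informative query remains. We write $T$ for its number of queries, and call its final posterior set the *cell* of $\theta^*$. The *greedy mechanism* asks a maximizer of $\beta_x$, with any tie-breaking rule, for as long as the maximum is positive.

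The greedy mechanism is Problem 1 of [1], continued for as long as that problem is feasible.

**Problem 1.** How large is $T$ for the greedy mechanism, and can another complete mechanism do better?

Throughout, $n$ is large and "w.h.p." means with probability tending to one. The letters $c,C$ denote positive absolute constants that may change between occurrences. Numbered constants are fixed.

**Theorem 1.** *Let $\theta^*\sim\Pi$, and let queries in $\mathcal Q_{n,1}$ be answered truthfully.*

*(i) Every complete mechanism has $T\ge n^2\log_23+cn^{3/2}$ w.h.p.*

*(ii) The greedy mechanism has $T\le n^2\log_23+Cn^{3/2}$ w.h.p.*

**Theorem 2.** *For $\theta^*\sim\Pi$, w.h.p. the cell of $\theta^*$ has $\Theta(n^{3/2})$ facets and Euclidean diameter $O(\sqrt n\,3^{-n})$.*

**Theorem 3.** *In the setting of Theorem 1, the complete mechanism that always asks a uniformly random informative query has $T\ge cn^{5/2}$ w.h.p.*

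The failure probabilities in Theorem 1 are uniform over mechanisms. By conditioning on internal randomness, we may assume there that the mechanism is deterministic.

### B. Notation and Known Facts

Let $\theta_1,\dots,\theta_n$ be independent exponential variables of mean one, with sum $L$. Then $\theta/L\sim\Pi$ is independent of $L$, and we take $\theta^*=\theta/L$. We discard the null event that $x\cdot\theta=0$ for some nonzero $x\in\mathcal X$. Define
$$\delta:=3^{-n}\sqrt{8\pi n/3},\qquad t_x:=x\cdot\theta/\delta,$$
$$X(I):=\{x:t_x\in I\},\qquad X_N:=X((0,N]).$$
We call $t_x$ the *margin* of $x$. We write $|\cdot|$ for the Euclidean norm, $P_\theta$ for the orthogonal projection onto $\theta^\perp$, and $g_\tau$ for the centered Gaussian density with standard deviation $\tau$.

Linear images of the uniform distribution on a convex set are log-concave, as are their convolutions with Gaussians. We use the following published facts.

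- **(F1)** If $Y$ has a log-concave density $f$, distribution function $F$ and standard deviation $\sigma$, then $c\min(F,1-F)\le\sigma f\le1$. If also $Y\ge0$, then $\sigma\le\mathbb EY$ and $\mathbb P(Y\le u\,\mathbb EY)\le u$ [12]–[14].
- **(F2)** If $Z$ is a log-concave random vector and $q=\mathbb P(|Z|>u)<1/2$, then $\mathbb P(|Z|>Au)\le(q/(1-q))^{(A+1)/2}$ for $A\ge1$ [15]. Hence $|Z|/(\mathbb E|Z|^2)^{1/2}$ has exponential tails with absolute constants. If $Z$ is uniform on a convex set in $\mathbb R^n$, that set has diameter at most $Cn(\mathbb E|Z-\mathbb EZ|^2)^{1/2}$ [16].
- **(F3)** For linearly independent $x_1,\dots,x_k\in\mathcal X$ with Gram matrix $G$, the density of $(x_i\cdot\theta)_{i\le k}$ is at most $C^k/\sqrt{\det G}$ [17]. It is also at most $1$, because some $k\times k$ minor is a nonzero integer.
- **(F4)** Take $m\ge Ck/\eta^2$ i.i.d. vectors in $\mathbb R^k$ with bounded subgaussian constant, where $0<\eta<1$. Their empirical second moment matrix is within $\eta$ of its mean in operator norm, except with probability $2e^{-c\eta^2m}$ [18, Remark 5.40].

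## III. The Queries Close to a Random User

### A. Coarse Margins

Put $\tau_0:=e^{-\ln^3n}$, and define a measure on $\mathcal X$ by $\nu_\tau(x):=\delta g_\tau(x\cdot\theta)$.

**Lemma 1.** *Except with probability $e^{-n^c}$, we have $L=(1+o(1))n$, $|\theta|^2=(2+o(1))n$, and the following.*

*(a) For all $\tau\ge\tau_0$, $a\in\mathbb R$, $u\ge0$ and unit vectors $v$,*
$$\delta\sum_xg_\tau(x\cdot\theta-a)\le C,\qquad\nu_\tau\{|x\cdot v|\ge u\}\le Ce^{-cu^2}.$$

*(b) For $\tau_0\le\tau\le n^{0.1}$, the mass of $\nu_\tau$ is $1+o(1)$, and $\|\sum_x\nu_\tau(x)xx^\top-\frac23P_\theta\|=o(1)$.*

*Proof.* Split $[n]$ into two halves, and each half into two quarters. By truncation and Hoeffding's inequality, we may assume that $\max\theta_j\le n^{0.1}$, that $L=(1+o(1))n$, and that $\sum_{j\in B}\theta_j^2=(1/2+o(1))n$ for each quarter $B$.

Let $\varphi(u)=(1+2\cos u)/3$. Then
$$\mathbb E\varphi(s\theta_j)^2=\frac19\Big(3+\frac4{1+s^2}+\frac2{1+4s^2}\Big)\le1-c\min(s^2,1).$$
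By independence and Markov's inequality, we may also assume for each quarter that
$$\int_{|s|\ge n^{-0.4}}e^{-\tau_0^2s^2/2}\prod_{j\in B}|\varphi(s\theta_j)|\,ds\le n^{-5}.\tag1$$
For $|s|\le n^{-0.4}$ we have $\varphi(s\theta_j)=\exp(-(1/3+o(1))s^2\theta_j^2)$.

Fourier inversion now shows that averaging $g_\tau(x\cdot\theta-a)$ over the coordinates of $x$ in one half gives at most $C/\sqrt n$, whatever the other coordinates are. This proves the first bound in (a). It also shows that the marginal of $\nu_\tau$ on either half is at most $C$ times the uniform distribution. Hoeffding's inequality on each half gives the second bound.

Put $\Phi(s)=\prod_j\varphi(s\theta_j)$. The mass in (b) is $\frac{3^n\delta}{2\pi}\int e^{-\tau^2s^2/2}\Phi(s)\,ds=1+o(1)$. To compute $\sum_x\nu_\tau(x)(x\cdot v)^2$, replace $\Phi(s)$ by minus the second derivative of $u\mapsto\prod_j\varphi(u_j)$ at $s\theta$ in direction $v$. Each term of this derivative contains an undifferentiated quarter, so (1) makes the range $|s|\ge n^{-0.4}$ negligible. On the remaining range the replacement equals
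$$\Phi(s)\Big[-\sum_jv_j^2(\ln\varphi)''(s\theta_j)-\Big(\sum_jv_j(\ln\varphi)'(s\theta_j)\Big)^2\Big].$$
Here $(\ln\varphi)'(u)=-\frac23u+O(|u|^3)$ and $|s\theta_j|\le n^{-0.3}$. So the bracket is $\frac23+o(1)$ for unit $v\perp\theta$. In the direction of $\theta$ the second moment is $O(\tau^2/n)$, by (a) and $y^2g_\tau(y)\le C\tau^2g_{2\tau}(y)$. Cauchy–Schwarz handles the mixed terms. □

On this event $|\theta-(L/n)\mathbf 1|^2=(1/2+o(1))|\theta|^2$. Consequently,
$$|P_\theta z|\ge|z|/2\quad\text{whenever }\textstyle\sum_jz_j=0.\tag2$$

### B. Indispensable Queries

Call $S\subseteq\mathcal X$ *well conditioned* if $|S|\le c_0n$ and its Gram matrix has all eigenvalues in $[n/2,5n/6]$. This is a restricted isometry condition in the sense of [19]. By (F4) we can fix $c_0\le1/100$ so that $m\le c_0n$ uniformly random vectors are well conditioned except with probability $2e^{-c_1n}$.

For use in Section V, we *retain* each pair $\pm x$ independently with probability $\lambda\in(0,1]$. Until then only $\lambda=1$ is needed.

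**Lemma 2.** *There is a constant $\varepsilon>0$ such that, for each $a\ge0$ and each $\lambda$, the following holds except with probability $e^{-cn}$. Every set $S$ of retained vectors with margins above $a$ and $\lambda\sum_{x\in S}(t_x-a)\le\varepsilon n^2$ is well conditioned.*

*Proof.* It suffices to exclude minimal sets that are not well conditioned. Let $S$ be one, with size $m\le c_0n+1$ and Gram matrix $G$.

Suppose $m\ge3$. Let $q(u)=u^\top Gu-\frac23n|u|^2$, and write $u=u_1+u_2+u_3$ along a partition of $S$ into three nonempty parts. Then
$$q(u)=\sum_{i<j}q(u_i+u_j)-\sum_iq(u_i).$$
By minimality $|q(u)|\le\frac n2|u|^2$, so the eigenvalues of $G$ are at least $n/6$. If $m\le2$, then $S$ is linearly independent, since its members are distinct and have positive margins.

In both cases (F3) bounds the joint density of the margins by $n(C3^{-n})^m$. The probability that $S$ is retained and satisfies the margin constraint is therefore at most $n(C\varepsilon n^23^{-n})^m/m!$. There are at most $3^{nm}/m!$ candidates, and at most $2e^{-c_1n}3^{nm}/m!$ if $m\le c_0n$. The total probability is at most
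$$2ne^{-c_1n+2n\sqrt{C\varepsilon}}+n(Ce^2\varepsilon/c_0^2)^{c_0n},$$
which is exponentially small for small $\varepsilon$. □

Put $N_*:=\varepsilon n^{3/2}/20$. The next proof uses Maurey's sampling argument [20].

**Lemma 3.** *Suppose that $\lambda\ge2^{-n/2}$, that $\min\theta_j\ge n^{-2}$, and that the conclusion of Lemma 2 holds with $a=0$. Then every retained $y\in X_{N_*/\lambda}$ is still informative after all retained queries other than $\pm y$ are answered.*

*Proof.* Otherwise Farkas' lemma gives $y=\sum\alpha_xx$ with $\alpha_x>0$. Here each $x\ne y$ is a coordinate vector or a retained vector of positive margin. In particular $\sum\alpha_xt_x=t_y$.

Form $S$ by including each $x$ independently with probability $\pi_x=\min(1,\sqrt n\,\alpha_x)$. The mean of $\lambda\sum_{x\in S}t_x$ is at most $\varepsilon n^2/20$. So with probability at least $0.9$ this sum is at most $\varepsilon n^2/2$. In that event $S$ contains no coordinate vector, because their margins are too large, and $S\cup\{y\}$ is well conditioned.

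Thus $|S|\le n/100$ with probability at least $0.9$, and Chebyshev's inequality gives $\mathbb E|S|\le n/50$. The vector $z=y-\sum_{x\in S}\alpha_xx/\pi_x$ has mean zero, and
$$\mathbb E|z|^2\le n\sum_{\pi_x<1}\alpha_x^2/\pi_x\le\mathbb E|S|\le n/50.$$
But $|z|^2\ge n/2$ whenever $S\cup\{y\}$ is well conditioned, a contradiction. □

The condition $\min\theta_j\ge n^{-2}$ holds w.h.p.

### C. Fine Margins

We now carry Lemma 1 over to exponentially narrow windows, by comparing moments with those of a Poisson sample.

**Lemma 4.** *For each $\eta\in(0,1)$ there is $C_\eta$ with the following property. If $I\subseteq(0,2^{n/2}]$ is an interval of length $N\ge C_\eta n$, then except with probability $n^{-3}$,*
$$\big||X(I)|-N\big|\le\eta N,\quad\Big|\sum_{x\in X(I)}x\Big|\le\eta N,\quad\Big\|\sum_{x\in X(I)}xx^\top-\tfrac23NP_\theta\Big\|\le\eta N.$$

*Proof.* Put $\bar x=(\sqrt{3/2}\,x,1)$ and $k_0=2\lceil2\ln n\rceil$. For a multiset $Y$ of vectors from $\mathcal X$, define
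$$M(Y)=\frac1N\sum_{x\in Y}\bar x\bar x^\top,\qquad R(Y)=\operatorname{tr}\big[(\mathrm{Id}-M(Y))^{k_0}\big].$$
It suffices to show that $\|M(X(I))-\operatorname{diag}(P_\theta,1)\|\le\eta$. Given $\theta$, let $\tilde X$ be a Poisson process on $\mathcal X$ with intensity $N\nu_{\tau_0}$. We first prove
$$|\mathbb ER(X(I))-\mathbb ER(\tilde X)|\le e^{-c\ln^3n}.\tag3$$

Expanding the trace writes $R(Y)$ as a sum of terms $N^{-k}a_k(x_1,\dots,x_k)$ over tuples of $k\le k_0$ distinct members of $Y$, where $|a_k|\le e^{C\ln^2n}$. In $\mathbb ER(X(I))$, the value of $a_k$ at a tuple of distinct vectors has weight $N^{-k}\mathbb P(t_{x_1},\dots,t_{x_k}\in I)$. In $\mathbb ER(\tilde X)$, its value at any tuple has weight $\mathbb E\prod_i\nu_{\tau_0}(x_i)$. Call a tuple *generic* if it has rank $k$ on each half of the coordinates.

For a generic tuple, let $f$ be the density of $(x_i\cdot\theta)_i$. Choose an invertible $k\times k$ submatrix in each half. The first contributes a convolution factor of $f$ bounded by $1$. The second, say $A$, contributes a factor that changes by at most $2\|A^{-1}z\|_1\le2k!\|z\|_1$ in $L^1$ when translated by $z$. So $f$ is $e^{C\ln^2n}$-Lipschitz. The two weights are $\delta^k$ times the averages of $f$ over $(\delta I)^k$ and against $g_{\tau_0}^{\otimes k}$. They differ by at most $\delta^ke^{C\ln^2n}\tau_0$. Summing over at most $3^{nk}$ tuples stays within (3).

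A $k$-dimensional subspace contains at most $3^k$ vectors with entries in $\{-1,0,1\}$. So only a fraction $e^{-cn}$ of all tuples is not generic. Their Poisson weights are at most $(\delta/\tau_0)^k$, and their weights in $X(I)$ are at most $\delta^k$ when they have rank $k$. These contributions are exponentially small.

It remains to consider tuples in $X(I)$ of rank $m<k$. By (F3) each has weight at most $\delta^m$. View the tuple as the rows of a matrix. No two rows are proportional, so some row is a combination of $m$ basis rows with at least two nonzero coefficients. A form $a\xi+b\xi'$ with $ab\ne0$ takes at least five values on $\{-1,0,1\}^2$. It therefore lies in a given three-element set for at most seven of the nine arguments. Hence the column space contains at most $\frac79 3^m$ admissible columns. There are at most $3^{k^2}$ column spaces, so the total weight is at most $3^{k^2}(7/9)^n(3^n\delta)^m$. This proves (3).

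The measure $\nu_{\tau_0}$ is symmetric. By Lemma 1, (F4) and concentration of $|\tilde X|$, we have $\|M(\tilde X)-\operatorname{diag}(P_\theta,1)\|\le\eta/8$ except with probability $e^{-n^c}$. In that case $R(\tilde X)\le1+n(\eta/8)^{k_0}$. The bound $R(Y)\le(n+1)(1+2n|Y|/N)^{k_0}$ gives $\mathbb ER(\tilde X)^2\le e^{C\ln^4n}$, so the exceptional event is negligible. By (3),
$$\mathbb ER(X(I))\le1+n(\eta/8)^{k_0}+e^{-c\ln^3n}.$$

Except with exponentially small probability we have $|\theta|\ge1$. The unit vector $u=(\theta/|\theta|,0)$ then satisfies $u^\top M(X(I))u\le\frac32 6^n\delta^2\le e^{-cn}$. The smallest eigenvalue thus contributes at least $1-e^{-cn}$ to $R$. By Markov's inequality, all other eigenvalues are within $\eta/2$ of $1$, except with probability $n4^{-k_0}+e^{-c\ln^3n}\le n^{-3}$. The lowest eigenvector is then $\pm u+o(1)$, and the claim follows. □

**Lemma 5.** *There are constants $C_0,C_1,c_2$ such that w.h.p. the following hold for all $N\in[C_0n,2^{n/3}]$.*

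*(a) $N/4\le|X_N|\le4N$, and $\sum_{x\in X_N}(x\cdot v)^2\le4N|v|^2$ for all $v$.*

*(b) For every unit $v\perp\theta$, at least $c_2N$ vectors $x\in X_N$ have $x\cdot v\ge c_2$.*

*(c) If $\sum_j\theta'_j=L$ and $|\theta'-\theta|\ge C_1N\delta$, at least $c_2N$ vectors $x\in X_N$ have $x\cdot\theta'<0$.*

*Proof.* Let $A=\max(5,C_{1/6})$, and cut $(0,\infty)$ into intervals of length $An$. Call an interval good if it satisfies Lemma 4 with $\eta=1/6$ and its left endpoint satisfies Lemma 2.

Let $v\perp\theta$ be a unit vector. In a good interval $\sum(x\cdot v)^2\ge An/2$, while any set of at most $k=\lfloor\varepsilon n/A\rfloor$ vectors contributes at most $n$. At least $k$ vectors must then have $|x\cdot v|\ge1/2$. Otherwise the sum would be at most $n+\frac7{24}An<An/2$.

Let $N=2^iAn\le2^{n/2}$. By Markov's inequality, at least half of the intervals in $(0,N]$ are good, except with probability $4n^{-3}$. Then at least $c_3N$ vectors of $X_N$ have $|x\cdot v|\ge1/2$, for a constant $c_3\le1$ and every such $v$.

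For $N\ge C_{c_3/4}n$, apply Lemma 4 to $(0,N]$ with $\eta=c_3/4$. It gives $|X_N|\le2N$, $\sum(x\cdot v)^2\le N$ and
$$\sum_{x\in X_N}(x\cdot v)_+\ge c_3N/8.$$
Terms below $c_3/32$ contribute at most $c_3N/16$. By Cauchy–Schwarz there are at least $(c_3/16)^2N$ other terms. A union bound over $i$ and monotonicity in $N$ prove (a) and (b).

For (c), put $z=\theta'-\theta$ and apply (b) to $v=-P_\theta z/|P_\theta z|$. By (2), the resulting vectors satisfy $x\cdot\theta'\le N\delta+N\delta|z|-c_2|z|/2$. This is negative for large $C_1$, since $N\delta=o(1)$. □

### D. The Lower Bound

*Proof of Theorem 2.* By Lemma 3, every member of $X_{N_*}$ defines a facet, and there are at least $N_*/4$ of them. By Lemma 5(c), the cell scaled by $L$ lies within distance $C_0C_1n\delta$ of $\theta$. This gives the diameter. It also shows that every facet has margin $O(n^{3/2})$, so Lemma 5(a) bounds their number. □

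*Proof of Theorem 1(i).* The idea is that many facets are still unasked when the mechanism has used nearly $n^2\log_23$ queries.

Let $T_0=\lfloor n^2\log_23-5n\log_2n\rfloor$. There are at most $2^{T_0}$ possible lists of the first $T_0$ queries. By (F3), the probability that some list contains $n-1$ linearly independent vectors with $|t_x|\le N_*$ is at most
$$2^{T_0}T_0^{n-1}(2N_*\delta)^{n-1}\le(C/n)^n.$$
So w.h.p. the members of $X_{N_*}$ asked up to time $T_0$, with either sign, span at most $n-2$ dimensions. Choose a unit vector $v$ orthogonal to them and to $\theta$. By Lemma 5(b), at least $c_2N_*$ members of $X_{N_*}$ have not been asked. Lemma 3 says that all of them must be. Hence $T\ge T_0+c_2N_*$. □

## IV. Optimality of Greedy Querying

For the upper bound, the greedy queries must lose only $O(n^{-1/2})$ bits each on average. We have no control over the shape of the posterior set, so we look for balanced queries for convex sets of any shape. The use of convexity for this purpose follows the literature on sorting partial orders [21].

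### A. Regular Posterior Sets

Let $s_0=n^{-0.02}$ and $\tau_1=n^{0.01}$. Fix an even Schwartz function $\kappa_1$ whose Fourier transform takes values in $[0,1]$ and equals $1$ on $[-1,1]$. Define
$$\kappa(y)=s_0\kappa_1(s_0y),\qquad\chi=\kappa-\kappa*g_{\tau_1},\qquad\Lambda\phi=\phi-\phi*g_{\tau_1}-\phi*\chi.$$
The Fourier multiplier of $\Lambda$ is $(1-\hat g_{\tau_1})(1-\hat\kappa)$. It lies in $[0,1]$ and vanishes on $[-s_0,s_0]$.

A *scale* is a number $w=2^i\delta$ with $e^{\sqrt n}\delta\le w\le\ln^2n$. For a scale $w$, put $J=\min(\ln(w/\delta),n^{0.95})$ and $\phi_{w,\xi}(y)=g_w(y)e^{i\xi y/w}$.

**Lemma 6.** *W.h.p., for all scales $w$, all $\xi\in\frac1n\mathbb Z$ with $|\xi|\le n$, and all $v\in\mathbb R^n$,*
$$\Big|\delta\sum_xe^{ix\cdot v}(\Lambda\phi_{w,\xi})(x\cdot\theta)\Big|\le e^{2\sqrt n|v|-J/4}.$$

*Proof.* Let $h=\Lambda\phi_{w,\xi}$. Then $|\hat h|\le1$ and $\int|\hat h|\le C/w$. The characteristic function of the exponential distribution gives
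$$V:=\delta^2\sum_{x,y}\big|\mathbb E\,h(x\cdot\theta)\overline{h(y\cdot\theta)}\big|\le\delta^2\iint|\hat h(s)\hat h(s')|\,m(s,s')^n\,ds\,ds',$$
where $m(s,s')=\sum_{a,b\in\{-1,0,1\}}(1+(as-bs')^2)^{-1/2}$.

If $s_0\le|s|,|s'|\le2n$, then $m^n\le9^ne^{-cn^{0.96}}$. If $|s|>2n$, then at most one of $|s'|$, $|s-s'|$ and $|s+s'|$ is at most $n$. So $m\le3+6/n$ on a set of $s'$ of measure $6n$, and $m\le1+8/n$ elsewhere. The case $|s'|>2n$ is symmetric. Therefore
$$V\le C\delta^2\big(n^29^ne^{-cn^{0.96}}+n3^n/w+w^{-2}\big)\le n^2e^{-J}.$$

The tensors $M_k=\delta\sum_xh(x\cdot\theta)x^{\otimes k}$ satisfy $\mathbb E|M_k|^2\le n^kV$. By Markov's inequality, $\sum_{k\ge0}|M_k|/(2\sqrt n)^k\le e^{-J/4}$ except with probability $2ne^{-J/4}$. Expanding $e^{ix\cdot v}$ in its power series then gives the claim for all $v$ at once. There are $O(n^3)$ pairs $(w,\xi)$ and $J\ge\sqrt n$, so a union bound finishes the proof. □

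**Definition 2** (Regular posterior set)**.** A vector $\theta$ is *typical* if it satisfies the conclusions of Lemmas 1, 5 and 6, has $\max\theta_j\le2\ln n$, and has at least $cnb$ coordinates in $[b,2b]$ for every $b\in[n^{-0.3},1]$. A convex body $K\subseteq L\Delta^{n-1}$ is *regular* if at least $99\%$ of its volume is typical.

By these lemmas and Chernoff bounds, the true vector is typical w.h.p. Given $L$ and the answers so far, it is uniform on the posterior set scaled by $L$. The conditional probability of being atypical is a martingale. By Doob's inequality, w.h.p. all scaled posterior sets of a run are regular.

### B. Balanced Queries at Every Scale

Fix a regular $K$. Let $\vartheta$ be uniform on $K$, and compute $p_x$ and $\beta_x$ for $\vartheta$. Put
$$\mu=\mathbb E\vartheta,\qquad\rho^2=\mathbb E|\vartheta-\mu|^2,\qquad r=\rho/\delta,\qquad\beta=\max_x\beta_x.$$
In this subsection $\theta$ denotes a fixed typical point of $K$ with $|\theta-\mu|\le2\rho$. Such a point exists by Markov's inequality, and $\mathbb E|\vartheta-\theta|^2\le5\rho^2$.

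**Lemma 7.** *If $\rho\ge\ln^2n$, then $\beta\ge\frac12-n^{-1/4}$.*

*Proof.* We find a query with large variance and then tune it using light issues. Let $\sigma(y)$ be the standard deviation of $y\cdot\vartheta$. This is a seminorm, and $\sigma(\mathbf 1)=0$. By (F1) and regularity, $\sigma(e_j)\le\mu_j\le3\ln n$. Hence $\rho^2\le3L\ln n$.

Call $j$ *light* if $\mu_j\le m:=\rho n^{-0.29}$. We claim that the light coordinates have total mean at least $8\rho$. If $\rho\ge n^{0.3}$, all coordinates are light. Otherwise put $b=\rho n^{-0.3}$. At least $cnb\ge cn^{0.7}$ coordinates of $\theta$ lie in $[b,2b]$, and at most $16n^{0.6}$ differ from $\mu_j$ by more than $b/2$. The rest are light and have total mean at least $cnb^2\ge8\rho$.

So there are two disjoint sets of light coordinates, each with total mean in $[3\rho,4\rho]$. One of them, say $A$, has $\sum_{j\in A}\sigma(e_j)^2\le\rho^2/2$. Consider the polytope
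$$\{y\in[-1,1]^n:\ y_j=0\text{ for }j\in A,\ y\cdot\mu=0\}.$$
Let $\xi$ have independent random signs outside $A$ and zeros on $A$. The polytope contains $(\xi-\alpha\mathbf 1_{A^c})/2$, where $\alpha=\xi\cdot\mu/(\mathbf 1_{A^c}\cdot\mu)$. We have $\mathbb E\sigma(\xi)^2\ge\rho^2/2$, $\mathbb E\alpha^2=o(1)$ and $\sigma(\mathbf 1_{A^c})=\sigma(\mathbf 1_A)\le4\rho$. Hence $\sigma\ge\rho/3$ somewhere on the polytope, and by convexity at a vertex.

A vertex has at most one non-integer coordinate, which we set to zero. While $\sigma$ exceeds $\rho/3$, we erase a nonzero coordinate whose sign agrees with the current inner product with $\mu$, taking any one if that product is zero. Each step changes $\sigma$ by at most $3\ln n$. We obtain $x\in\mathcal X$, vanishing on $A$, with
$$|x\cdot\mu|\le3\ln n,\qquad\rho/4\le\sigma(x)\le\rho/3.$$

Replacing $x$ by $-x$ if necessary, assume $p_x\le1/2$. Add the vectors $e_j$, $j\in A$, one at a time. We have $\mathbb P(x\cdot\vartheta\le-\rho)\le1/8$ by Chebyshev's inequality, and $\mathbb P(\mathbf 1_A\cdot\vartheta\le\rho)\le1/3$ by (F1). So the final vector has $p>1/2$.

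Let $x'$ be the last vector with $p_{x'}\le1/2$, and let $s=(x'-x)\cdot\mu$. A mean is within one standard deviation of a median, so $\sigma(x')\ge s-3\ln n$. Also $\sigma(x')\ge\rho/4-s$. Thus $\sigma(x')\ge\rho/9$. By (F1) and (F2), the next addition raises $p_{x'}$ by at most
$$9m\ln^2n/\rho+\mathbb P(\vartheta_j>m\ln^2n)\le n^{-1/4}.\qquad\square$$

**Lemma 8.** *If $2e^{\sqrt n}\delta\le\rho\le\ln^2n$, then*
$$(\tfrac12-\beta)^2\le C(\sqrt n/\ln r)^{9/8}+n^{-1/2}.$$

*Proof.* Choose the scale $w\in(\rho/2,\rho]$. We may assume that $J/\sqrt n$ exceeds a large constant, as the claim is otherwise trivial. Let $d$ be the largest odd integer with $24\sqrt n\,d^{1.6}\le J$. Then $d$ is large and $d\le n^{0.29}$.

Put $Z=(\vartheta-\theta)/w$, so that $\mathbb E|Z|^2\le20$ and $\mathbb E|Z-\mathbb EZ|^2\ge1$. Let $\sigma_x$ be the standard deviation of $x\cdot Z$. With $\gamma$ an independent standard Gaussian, define
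$$U(x,t)=\mathbb P(t+x\cdot Z+\gamma/\sqrt d>0)-\tfrac12,\qquad W(x)=1-|\mathbb Ee^{ix\cdot Z}|^2.$$
Note that $W(x)\le\sigma_x^2$.

*Step 1: a test function for balanced queries.* Let $\tilde Z=Z\,1\{|Z|\le\ln^2d\}$. Define $\tilde W$ as $W$ with $\tilde Z$ in place of $Z$, and put
$$\tilde U(x,t)=\mathbb E\sum_{\substack{1\le k\le n\sqrt d\ln d\\k\text{ odd}}}\frac2{\pi k}\,e^{-k^2/(2n^2d)}\sin\frac{k(t+x\cdot\tilde Z)}n.$$
The untruncated series is the square wave $\frac12\operatorname{sign}\sin(y/n)$, convolved with $g_{1/\sqrt d}$ and evaluated at $t+x\cdot\tilde Z$. By (F2) and Gaussian tail bounds, $|\tilde U|\le1$, $|\tilde W-W|\le d^{-4}$, and $|\tilde U-U|\le d^{-4}$ for $|t|\le n$.

Let $\mathrm{Ch}_d$ be the Chebyshev polynomial of degree $d$, and put $\psi(u)=(\mathrm{Ch}_d(u)/(du))^{20}$. Since $d$ is odd, $\psi$ is a polynomial. Its degree is below $20d$, and its coefficients have absolute sum at most $3^{20d}$. On $[-1,1]$ it satisfies $0\le\psi(u)\le\min(1,|du|^{-20})$, and $\psi(u)\ge c$ for $|u|\le1/d$. Define
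$$\Psi(x,t)=\psi(\tilde U(x,t))\,\tilde W(x)^{20},\qquad G_x(y)=g_w(y)\Psi(x,y/w).$$

Multiplying out represents $\Psi$ as an integral of characters $e^{i(x\cdot v+\xi t)}$. They have $\xi\in\frac1n\mathbb Z$, $|\xi|\le n$ and $|v|\le20d^{3/2}\ln^3d+40\ln^2d\le d^{1.6}$. The representing measure has total variation at most $(C\ln n)^{20d}\le e^{d\sqrt n}$. Lemma 6 therefore gives
$$\delta\sum_xG_x(x\cdot\theta)=\delta\sum_x(G_x*g_{\tau_1})(x\cdot\theta)+\delta\sum_x(G_x*\chi)(x\cdot\theta)+O(e^{-J/8}).\tag4$$

*Step 2: the first sum on the right is at least $c/d$.* Let $\nu=\nu_{\tau_1/2}$. Lemma 1(b) and (2) give $\sum\nu(x)\sigma_x^2\ge c$. Lemma 1(a) gives $\sum\nu(x)(\mathbb E(x\cdot Z)^2)^2\le C$. By the Paley–Zygmund and Markov inequalities, the vectors with $\sigma_x\ge c$ and $\mathbb E(x\cdot Z)^2\le C$ have $\nu$-mass at least $c$.

For such $x$, the variable $x\cdot Z$ has bounded density and bounded second moment. Hence $W(x)\ge c$, and $U(x,\cdot)$ is $C$-Lipschitz with a zero in $[-C,C]$. So $\Psi(x,\cdot)\ge c$ on an interval of length $c/d$ around that zero. Since $w=o(\tau_1)$, we get $G_x*g_{\tau_1}\ge(c/d)g_{\tau_1/2}$. Summing over these $x$ proves the step.

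*Step 3: the second sum is $o(1/d)$.* Let $\ell(y)=s_0/(1+s_0^2y^2)$. Then $\ell(y-a)\le2(1+s_0^2a^2)\ell(y)$, and the mean value theorem gives $|\chi|\le C\tau_1s_0\ell$. It follows that
$$|(G_x*\chi)(y)|\le Cn^{-0.01}\ell(y)\int(1+t^2)g_1(t)\Psi(x,t)\,dt.$$
Lemma 1(a) gives $\delta\sum_x\ell(x\cdot\theta)\le C$.

Suppose $\sigma_x\le\ln n$. By (F1), the set $\{t:|U(x,t)|\le u\}$ has length at most $Cu\ln n$ for $u\le1/4$. The decay of $\psi$ then bounds the integral by $C\ln n/d$. For uniform $x\in\mathcal X$, the variable $\sigma_x$ is subgaussian with bounded constant, since the covariance of $Z$ has bounded trace. So the vectors with $\sigma_x>\ln n$ contribute at most $C3^n\delta e^{-c\ln^2n}$. This proves the step.

*Step 4: extracting a query.* The left side of (4) is now at least $c/d$. The same identity with $\Psi\equiv1$ gives $\delta\sum_xg_w(x\cdot\theta)\le C$. The terms with $|x\cdot\theta|>nw$ total at most $3^ne^{-n^2/2}$. Hence some $x$ has $\Psi(x,t)\ge c/d$ at $t=x\cdot\theta/w\in[-n,n]$. For this $x$,
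$$|U(x,t)|\le Cd^{-0.95},\qquad\sigma_x^2\ge cd^{-0.05}.$$

It remains to remove the Gaussian smoothing. Let $F$ and $f$ be the distribution function and density of $t+x\cdot Z=x\cdot\vartheta/w$. Since $f\le1/\sigma_x$, we have $|F(0)-\frac12|\le0.1$. By (F1), $c\le\sigma_xf\le1$ on $[-\sigma_x/5,\sigma_x/5]$. Concavity of $\ln f$ makes $f$ Lipschitz with constant $C/\sigma_x^2$ on the middle half of this interval. Thus
$$|F(y)-F(0)-f(0)y|\le Cy^2/\sigma_x^2$$
there, and outside it the same bound follows from $f\le1/\sigma_x$.

Averaging over $y=\gamma/\sqrt d$ gives $|p_x-\frac12|\le Cd^{-0.95}$. So $(\frac12-\beta)^2\le C(\sqrt n/J)^{19/16}$, which implies the claim for either value of the minimum defining $J$. □

The last lemma treats small posterior sets. Part (a) uses the disagreement of two posterior samples, as in query by committee [22].

**Lemma 9.** *Let $C_2=2C_0C_1$.*

*(a) If $C_2n\le r\le e^{n^{2/3}}$, then $\beta\ge c$.*

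*(b) If $r\le C_2n$ and $\beta>0$, every $x$ with $\beta_x=\beta$ has $|x\cdot\mu|\le Cn^{3/2}\delta$.*

*Proof.* Let $D=\sum_{t_x>0}\beta_x$. This is the expected number of query hyperplanes that have $\vartheta$ on their lighter side, so it does not depend on $\theta$. By (F2), informative queries have $|t_x|\le Cn^{3/2}r$. Also $\beta_x\le\mathbb E(x\cdot(\vartheta-\theta))^2/(\delta t_x)^2$. Use this bound on dyadic ranges of margins above $N$, and $\beta_x\le\beta$ below $N$. In both cases of the lemma, Lemma 5(a) gives
$$D\le C(\beta N+r^2/N)\qquad\text{for }C_0n\le N\le2^{n/4}.\tag5$$

(a) Let $\vartheta'$ be an independent copy of $\vartheta$. By (F2) and Paley–Zygmund, with probability at least $c$ the point $\vartheta$ is typical and $|\vartheta'-\vartheta|\ge\rho/2$. Lemma 5(c), applied at $\vartheta$, then gives at least $cr$ hyperplanes separating the two points. The expected number of separating hyperplanes is at most $2D$, so $D\ge cr$. Taking $N=Ar$ in (5), with $A$ a large constant, gives $\beta\ge c$.

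(b) Put $N_0=C_0n$, $u=(2C_2+C_0C_1)n\delta$ and $q=\mathbb P(|\vartheta-\mu|>u)\le1/4$. Suppose a maximizer has $|x\cdot\mu|>Au\sqrt n$, where $A$ is a large constant. Its hyperplane is farther than $Au$ from $\mu$, so (F2) gives
$$0<\beta\le2q\,3^{-(A-1)/2}.\tag6$$
By (5) with $N=An$, we have $D\le c_2N_0/8$. By Markov's inequality we can choose $\theta$ so that, in addition, it lies on the lighter side of at most $c_2N_0/2$ hyperplanes.

Remove these hyperplanes from $X_{N_0}$. Each remaining $y$ has $\beta_y=\mathbb P(y\cdot\vartheta<0)$. By Lemma 5(c), whenever $|\vartheta-\mu|>u$, at least $c_2N_0/2$ of them have $y\cdot\vartheta<0$. Taking expectations gives $4N_0\beta\ge qc_2N_0/2$. This contradicts (6) for large $A$. □

### C. Counting the Queries

*Proof of Theorem 1(ii).* Consider the first $T'=\min(T,2n^2)$ steps. After $k$ answers, let $2^{-Y_k}$ be the prior mass of the posterior set, and let $H_k$ be the entropy in bits of the next answer. The following hold w.h.p.

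- All scaled posterior sets are regular.
- We have $Y_k\le Y^*:=n^2\log_23+n$ for all $k$. Indeed, there are at most $3^{n^2}$ cells, so those of mass below $2^{-Y^*}$ have total mass at most $2^{-n}$.
- We have $|Y_k-\sum_{i<k}H_i|\le n^{1.1}$ for all $k\le T'$. The difference is a martingale whose increments have bounded conditional variance, so Kolmogorov's inequality applies.

Call a step *late* if its scaled posterior set is regular and has $r\le C_2n$. In a late step, $x\cdot\vartheta$ has standard deviation at most $\sqrt n\rho$. By Lemma 9(b) and Chebyshev's inequality, the true margin of the chosen query satisfies $|t_x|\le Cn^{3/2}$ with conditional probability at least $1/2$. No hyperplane is asked twice, and w.h.p. only $O(n^{3/2})$ have such a margin. By Azuma's inequality there are w.h.p. only $O(n^{3/2})$ late steps.

Every other step has $H_k\ge c$, by Lemmas 7, 8 and 9(a). To sharpen this, put $j=(Y^*-Y_k)/n$ and project onto the first $n-1$ coordinates. At least three quarters of the scaled posterior set lies in a cube of side $4\rho$, while $L\Delta^{n-1}$ has volume at least $1$. Hence $2^{-Y_k}\le2(4\rho)^{n-1}$, which gives $\log_2r\ge j-C\ln n$.

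Binary entropy satisfies $1-H_k\le4(\frac12-\beta)^2$. For $j>2\sqrt n$, Lemmas 7 and 8 therefore give
$$1-H_k\le C(\sqrt n/j)^{9/8}+4n^{-1/2}.$$
The steps with $j\le2^i\sqrt n$ have total entropy at most $2^in^{3/2}+2n^{1.1}$. So at most $C2^in^{3/2}$ of them are not late. Summing over dyadic ranges of $j$,
$$\sum_{k<T'}(1-H_k)\le Cn^{3/2}+C\sum_{i\ge1}2^in^{3/2}\,2^{-9i/8}\le Cn^{3/2}.$$
Thus $T'\le Y^*+n^{1.1}+Cn^{3/2}$. This is less than $2n^2$, so $T=T'$. □

## V. Comparison with Random Querying

The experiments in [1] use a strategy that picks each query uniformly among the informative ones. They cover up to eight issues and up to $n-1$ queries. Lemma 3 lets us compare the two strategies over a complete run.

*Proof of Theorem 3.* Give each pair $\pm x$ an independent uniform time in $[0,1]$. Scan the pairs in order of time, and ask those that are informative when reached. An uninformative query never becomes informative, so this reproduces the random strategy.

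Let $\lambda=2^{-i}$ with $1\le i\le n/4$, and retain the pairs whose time is at most $\lambda$. W.h.p. the hypotheses of Lemma 3 hold for all these $i$. By Lemma 5(a) and a Chernoff bound, w.h.p. for each $i$ at least $N_*/16$ members of $X_{N_*/\lambda}$ have their time in $(\lambda/2,\lambda]$. By Lemma 3, all of them are asked. These time intervals are disjoint, so $T\ge\lfloor n/4\rfloor N_*/16$. □

## VI. Conclusion and Discussion

For truthful answers and uniformly distributed weights, maximizing the information potential over $\mathcal Q_{n,1}$ w.h.p. determines the answer to every query in that space after $n^2\log_23+\Theta(n^{3/2})$ steps. Planning ahead can save at most $O(n^{3/2})$ of them. Random informative querying is slower by a factor of order at least $\sqrt n$. The exponentially complex orders of [4] are rare under this prior, since a typical order has $\Theta(n^{3/2})$ facets.

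These results are asymptotic, and our proofs give no useful bounds for the small domains tested in [1]. They also do not provide an efficient way to find the greedy query. We have not determined whether the second-order term has a limiting constant, or whether greedy querying attains the best one. For the random strategy we have proved only a lower bound.
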